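# The Minimax Rate of Policy Gradient without Restarts or Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods look for a policy at which the gradient of a value function vanishes, and they estimate that gradient by restarting the system. Continuing tasks have no restarts, and existing guarantees replace them with coverage or recurrence assumptions. This paper determines what can be achieved with neither. We consider Gaussian policies with actions in $\mathbb R^p$ and Markov decision processes that satisfy a Lipschitz condition on an $n$-dimensional state space. The dynamics may be deterministic, periodic or reducible. We give a fully online algorithm for which the norm of the gradient at the current state, averaged over $T$ steps, is $\tilde O((p/T)^{1/(n+3)})$. We then prove that no algorithm has a better exponent once $p$ is logarithmic in $T$, even if successive states are independent. Ergodicity therefore does not improve the minimax exponent. Restarts do help: the hard instances need $\tilde\Omega(\varepsilon^{-(n+3)})$ steps on one trajectory, but only $\tilde O(\varepsilon^{-(n+2)})$ restarts at chosen states.

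## I. Introduction

Policy gradient methods [3], [4] suit control problems because they search the action space locally, at a cost polynomial in its dimension. Their usual guarantee is stationarity. If the system can be restarted, variance-reduced methods find a policy with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-3})$ episodes [5], [6].

An agent that learns in deployment cannot restart. It can estimate only the gradient of the value function at its current state, so its objective moves as it moves. Paternain, Bazerque and Ribeiro [1] studied this problem for Gaussian policies with means in a reproducing kernel Hilbert space (RKHS), extending the episodic method of [2]. They argued that with a narrow kernel, and away from critical points, each such gradient also increases the initial value function. From this they obtained asymptotic convergence to a neighborhood of the critical points.

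Their analysis allows periodic behavior, but it needs every discounted occupancy measure to have a density bounded above and below. The lower bound is a Doeblin condition on the resolvent, so it still forces a unique invariant law. Later single-trajectory methods reach global optimality on finite spaces, assuming an irreducible optimal policy [7], some irreducible policy [8], or weak communication [9]. Optimistic methods for metric spaces [10], [11] need no ergodicity, but they cover the action space and so take time exponential in its dimension.

We determine the cost of local policy search without any recurrence assumption. Theorem 1 shows that our algorithm maintains a certified value that never decreases at any state. Theorem 2 uses this to reach average gradient norm $\varepsilon$ in about $pN/\varepsilon^3$ steps, where $N$ is the packing number of the visited states at a scale of about $\varepsilon$. Theorem 3 shows that the product $N/\varepsilon^3$ is necessary for every algorithm and every normalized kernel. Proposition 1 shows that the product form comes from the lack of restarts.

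The algorithm borrows several ideas. Batched updates of a monotone critic come from delayed Q-learning [12], Lipschitz envelopes from [11], and certification by a Bellman inequality from [13]. Optimizing an importance-weighted model is also standard [14]. To these we add a stopping rule and a batch schedule that charge the gradients met along the trajectory to gains in certified value.

Lower bounds of order $\varepsilon^{-3}$ are known for stochastic gradient oracles in dimension polynomial in $1/\varepsilon$ [15], and have been carried over to general policy classes [16]. Ours uses ordinary Gaussian policies and logarithmically many action coordinates. It is related in spirit to the hidden paths of [17]. One cannot simply place independent hard problems at $N$ states, because the rewards of neighboring states may differ only by about $\varepsilon$.

## II. Problem Formulation

Let $\mathcal S$ be a state space with a known metric $d$, and let $\gamma\in(0,1)$. At time $t$ the agent is in state $s_t$, selects $a_t\in\mathbb R^p$, receives a reward $r_t\in[0,1-\gamma]$, and moves to $s_{t+1}$. The law of $(r_t,s_{t+1})$ is unknown and depends only on $(s_t,a_t)$. The mean reward is $r(s,a)$. All maps are measurable, and $C,c$ denote positive absolute constants.

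A policy is a function $h:\mathcal S\to\mathbb R^p$. It plays $a_t=h(s_t)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,I)$. Any other fixed nonsingular covariance reduces to this one by a change of coordinates. Its value is
$$U_s(h)=\mathbb E^h_s\sum_{j\ge0}\gamma^jr_j\in[0,1].$$
For $v:\mathcal S\to[0,1]$ define
$$Q_v(s,a)=\mathbb E[r_0+\gamma v(s_1)\mid s_0=s,a_0=a],\qquad f_v(s,u)=\mathbb E\,Q_v(s,u+\xi).$$
Both take values in $[0,1]$ and are affine and nondecreasing in $v$. Differentiating the Gaussian density in $u$ gives
$$\nabla f_v(s,u)=\mathbb E[\xi\,Q_v(s,u+\xi)],\qquad \|\nabla f_v\|\le1,\qquad\|\nabla^2f_v\|\le1.\tag{1}$$

Put $D_h(s)=\nabla f_{U(h)}(s,h(s))$. Let $\mathcal H$ be an RKHS whose kernel satisfies $\kappa(s,s)=I$. By the policy gradient theorem [1], [4], the gradient of $U_s$ along $\mathcal H$ is
$$\nabla_hU_s(h)=\mathbb E^h_s\sum_{j\ge0}\gamma^j\kappa(\cdot,s_j)D_h(s_j).\tag{2}$$
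Hence, for all such kernels at once,
$$\|\nabla_hU_s(h)\|_{\mathcal H}\le\Delta_s(h):=\mathbb E^h_s\sum_{j\ge0}\gamma^j\|D_h(s_j)\|.\tag{3}$$
We prove the upper bound for the right side of (3) and the lower bound for the left side. We make one assumption on the Markov decision process (MDP).

**Assumption 1.** If $v:\mathcal S\to[0,1]$ is 1-Lipschitz for $d$, then so is $Q_v(\cdot,a)$ for every $a$.

This is the property that underlies bisimulation metrics [18]. By (1), it makes $f_v(\cdot,u)$ and $\nabla f_v(\cdot,u)$ 1-Lipschitz as well. If $\mathcal S\subset\mathbb R^n$ and $r$ is $L_r$-Lipschitz in $s$, it holds in each of the following cases.

- The transition law is $L$-Lipschitz in $s$ in total variation. Take $d=(L_r+L)\|s-s'\|$.
- The next state is a function of state, action and noise that is $L$-Lipschitz in the state, and $\gamma L<1$. Take $d=L_r\|s-s'\|/(1-\gamma L)$. This includes finely sampled point-mass motion, which has no transition density.
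- The same, with arbitrary $L$. Choose $\alpha\in(0,1]$ with $\gamma L^\alpha<1$ and take $d=(L_r\|s-s'\|)^\alpha/(1-\gamma L^\alpha)$.

No regularity in the action is required.

### A. Stationarity in continuing tasks

An agent that leaves $s_0$ forever cannot learn how to act there. As in [10], [12], we therefore evaluate the current policy $h_t$ at the current state, and study the average of $\Delta_{s_t}(h_t)$.

This criterion recovers that of [1] under their coverage assumption. If the discounted occupancy densities of $h_t$ lie between $\beta_\rho$ and $B_\rho$, then (3) gives $\|\nabla_hU_{s_0}(h_t)\|_{\mathcal H}\le(B_\rho/\beta_\rho)\Delta_{s_t}(h_t)$.

## III. Online Policy Gradient

Fix a horizon $T\ge2$ and a resolution $\delta=2^{-J}$ below a sufficiently small absolute constant. Set
$$\ell=\log(1/\delta),\qquad m_0=\lceil Cp\log(pT/\delta)\rceil,\qquad m_k=4^km_0,\qquad M=\sum_{k=0}^Jm_k.$$

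### A. Local Gradient Ascent

A *stage* of order $k$, with center $z$ and mean $u$, consists of $m_k$ visits to states within $\delta/2$ of $z$. Other states may be visited in between. At each visit the agent plays $u+\xi_t$ and records $\xi_t$ and
$$Y_t=r_t+\gamma v_t(s_{t+1}),$$
where $v_t:\mathcal S\to[0,1]$ is a 1-Lipschitz critic determined by the past.

The stage estimates $\bar f=m_k^{-1}\sum_tf_{v_t}(z,\cdot)$ near $u$. With $\chi_t(x)=\min\{3,e^{\langle\xi_t,x\rangle-\|x\|^2/2}\}$, the estimates are
$$\hat f(x)=\frac1{m_k}\sum_tY_t\chi_t(x),\qquad\hat g(x)=\frac1{m_k}\sum_tY_t\chi_t(x)(\xi_t-x).$$
Call the stage *accurate* if, for all $\|x\|\le3/\ell$,
$$|\hat f(x)-\bar f(u+x)|\le2^{-k},\qquad\|\hat g(x)-\nabla\bar f(u+x)\|\le2^{-k}.$$

**Lemma 1.** Given the past at its first visit, a stage of order $k\le J$ is completed and inaccurate with probability at most $T^{-2}$.

*Proof.* See Appendix A. ∎

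The agent follows the estimated gradient until its norm falls below a threshold that grows with the distance traveled.

**Algorithm 1** (LocalAscent)

1. Set $x=0$ and $\theta=4\cdot2^{-k}$.
2. While $\theta\le2$ and $\|\hat g(x)\|>\theta$, set $x\leftarrow x+\delta\hat g(x)/\|\hat g(x)\|$ and $\theta\leftarrow(1+\ell^2\delta)\theta$.
3. Return $u^+=u+x$, $\hat y=\hat f(x)$ and $\theta$.

**Lemma 2.** After an accurate stage, $|\hat y-\bar f(u^+)|\le2^{-k}$ and
$$\bar f(u^+)-\bar f(u)\ge\frac{\theta-4\cdot2^{-k}}{2\ell^2}\ge0,\qquad\|\nabla\bar f(u^+)\|\le\theta+2^{-k}.\tag{4}$$

*Proof.* Since $\log(1+\ell^2\delta)\ge\ell^2\delta/2$, the loop runs at most $2/(\ell\delta)+1$ times. Thus $\|x\|\le3/\ell$ throughout, and the accuracy bounds apply.

By (1), each iteration raises $\bar f$ by at least $\delta(\theta-2^{-k})-\delta^2/2\ge\delta\theta/2$. It raises $\theta$ by $\ell^2\delta\theta$. Summing gives the first inequality. On exit, either $\|\hat g(x)\|\le\theta$ or $\theta>2$, and each implies the second. ∎

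The remaining gradient is thus bounded linearly by the gain in value. A single gradient step bounds it only by the square root of the gain.

### B. Online Implementation

The agent keeps a dictionary of cells. Cell $i$ has a center $z_i$, a current mean $u_i$, a stage order $k_i$, and a *certificate* $(w_i,y_i)$ consisting of an action mean and a value. A state belongs to the earliest cell whose center is within $\delta/2$ of it. The critic is
$$v(s)=\max_i\{y_i-d(s,z_i)\},\quad\text{clipped to }[0,1].\tag{5}$$
Let $\bar h(s)=w_i$ for the earliest maximizing index. Both $v$ and $\bar h$ are zero for the empty dictionary. The played policy $h$ equals $u_i$ on cell $i$ and $\bar h$ outside all cells.

**Algorithm 2** (Online Policy Gradient). For $t=0,\dots,T-1$:

1. If $s_t$ is in no cell, create one with $z_i=s_t$, $u_i=w_i=\bar h(s_t)$ and $y_i=k_i=0$.
2. Let $i$ be the cell of $s_t$. Play $u_i+\xi_t$ and add $(\xi_t,Y_t)$ to its stage.
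3. If the stage has $m_{k_i}$ samples, run Algorithm 1 and discard the samples.
   - If $k_i<J$, set $u_i\leftarrow u^+$ and $k_i\leftarrow k_i+1$.
   - Otherwise, replace the certificate by $(u^+,\hat y-\delta)$ if this increases $y_i$. Then set $u_i\leftarrow\bar h(z_i)$ and $k_i\leftarrow0$.

We write $v_t,\bar h_t,h_t$ for these functions at the beginning of step $t$. Stages $0,\dots,J$ of one cell form a *round*, which lasts $M$ visits to that cell. The model order $N_T$ is the final number of cells. It is at most the size of the largest $\delta/2$-separated set of visited states. The computation per step is polynomial in $p$, $1/\delta$, $\log T$ and $N_T$.

## IV. Ascent at All States

Let $\mathcal E$ be the event that all completed stages are accurate. At most $T$ stages receive a visit, so $P(\mathcal E)\ge1-1/T$ by Lemma 1. The next result shows that an update in one place cannot undo the progress certified elsewhere.

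**Theorem 1.** Under Assumption 1, $v_t(s)$ is nondecreasing in $t$ for every $s$. On $\mathcal E$, for all $t$ and all $s\in\mathcal S$,
$$f_{v_t}(s,\bar h_t(s))\ge v_t(s)\qquad\text{and}\qquad U_s(\bar h_t)\ge v_t(s).\tag{6}$$

*Proof.* The numbers $y_i$ only increase and no cell is removed, so $v_t$ is nondecreasing.

Every certificate satisfies $f_{v_t}(z_i,w_i)\ge y_i$. This is trivial when $y_i=0$. A replacement has $y_i=\hat y-\delta\le\bar f(u^+)\le f_{v_t}(z_i,u^+)$, because $\bar f$ averages over earlier critics. The inequality persists as the critic increases.

By Assumption 1, $f_{v_t}(s,w_i)\ge y_i-d(s,z_i)$. Together with $f_{v_t}\ge0$, this proves the first inequality in (6). Iterating it along the trajectory of $\bar h_t$ proves the second. ∎

We next charge the agent's errors to increases of the critic. Define the residual
$$e_t(s)=|f_{v_t}(s,h_t(s))-v_t(s)|+\|\nabla f_{v_t}(s,h_t(s))\|\le2.$$

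**Lemma 3.** On $\mathcal E$, we have $\sum_{t<T}e_t(s_t)\le C\ell^2(\delta T+MN_T)$.

*Proof.* Consider a completed round of a cell with center $z$. Let $\beta$ and $\beta'$ be the values of $v(z)$ at its start and just after its end, and put $\Gamma=\beta'-\beta+2\delta$. Let stage $k$ have mean $u^k$, averaged function $\bar f_k$ and output $u^{k+1}$. Then
$$\beta\le\bar f_0(u^0)\le\bar f_0(u^1)\le\bar f_1(u^1)\le\dots\le\bar f_J(u^{J+1})\le\beta+\Gamma.\tag{7}$$
The first inequality follows from (6), since $u^0=\bar h(z)$. The middle ones alternate between (4) and the monotonicity of the critic. The last holds because $\beta'\ge\hat y-\delta$.

At each time $t$ of stage $k$, monotonicity gives $f_{v_t}(z,u^k)\ge\beta$. By (7), the excess $f_{v_t}(z,u^k)-\beta$ averages at most $\Gamma$ over the stage. Also $0\le v_t(z)-\beta\le\Gamma$. Hence $|f_{v_t}(z,u^k)-v_t(z)|$ sums to at most $2M\Gamma$ over the round.

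For the gradients, note that any random variable with $|X|\le1$ satisfies
$$\|\mathbb E[\xi X]\|\le\ell\,\mathbb E|X|+\delta.\tag{8}$$
Indeed, for a unit vector $\omega$ we have $|\langle\omega,\xi\rangle X|\le\ell|X|+(|\langle\omega,\xi\rangle|-\ell)_+$, and the last term has mean at most $e^{-\ell^2/2}\le\delta$.

Let $k\ge1$, and let $\bar v$ be the average critic of stage $k-1$. Apply (8) to $X=(Q_{v_t}-Q_{\bar v})(z,u^k+\xi)\ge0$. With (4) and (7), this gives
$$\|\nabla f_{v_t}(z,u^k)\|\le10\cdot2^{-k}+2\ell^2\Gamma+\ell\,(f_{v_t}(z,u^k)-\beta)+\delta.$$
We have $\sum_km_k2^{-k}\le2M\delta$, and stage 0 contributes at most $m_0\le M\delta$. Replacing $z$ by $s_t$ changes the residual by at most $3\delta/2$. The whole round therefore contributes at most $C\ell^2M\Gamma$.

For each cell the differences $\beta'-\beta$ sum to at most one. There are at most $T/M$ completed rounds in total. Each cell also has one unfinished round, which contributes at most $2M$. Adding these bounds proves the lemma. ∎

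This bound holds for every order in which the cells are visited, which is why no recurrence is needed.

## V. Convergence Analysis

The residual involves the critic, whereas $\Delta_s$ involves the true value function, which may be discontinuous. The next lemma relates the two using only states that the policy itself reaches. In it, $\tilde s_j$ denotes the trajectory generated by keeping $h_t$ fixed.

**Lemma 4.** For all $t$ and $s$,
$$\Delta_s(h_t)+|U_s(h_t)-v_t(s)|\le\frac\delta{1-\gamma}+2\ell\sum_{j\ge0}(j+1)\gamma^j\,\mathbb E^{h_t}_se_t(\tilde s_j).$$

*Proof.* Let $B(s)=\sum_j\gamma^j\mathbb E_s^{h_t}e_t(\tilde s_j)$. The Bellman equation gives $|U_s(h_t)-v_t(s)|\le B(s)$. By (1),
$$D_{h_t}(s)=\nabla f_{v_t}(s,h_t(s))+\gamma\,\mathbb E\big[\xi\,(U_{\tilde s_1}(h_t)-v_t(\tilde s_1))\big].$$
So (8) yields
$$\|D_{h_t}(s)\|\le e_t(s)+\ell\gamma\,\mathbb EB(\tilde s_1)+\delta\le\ell B(s)+\delta.$$
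Substitute this in (3) and add $B(s)$. ∎

**Theorem 2.** Under Assumption 1, from any initial state, Algorithm 2 satisfies
$$\mathbb E\,\frac1T\sum_{t<T}\Big(\Delta_{s_t}(h_t)+|U_{s_t}(h_t)-v_t(s_t)|\Big)\le\frac{C\log^3(1/\delta)}{(1-\gamma)^3}\left(\delta+\frac{p\log(pT/\delta)\,\mathbb EN_T}{\delta^2T}\right).\tag{9}$$

*Proof.* The pair $(h_t,v_t)$ changes only when a cell is created or a stage ends. The number $X$ of such steps is at most $(J+2)(N_T+T/M)$.

Couple the fixed-policy trajectory from $s_t$ with the actual trajectory until the first change. If there is no change during steps $t,\dots,t+j-1$, then $e_t(\tilde s_j)=e_{t+j}(s_{t+j})$. Each change affects at most $j$ values of $t$, and at most $j$ values have $t+j\ge T$. Consequently,
$$\mathbb E\sum_{t<T}\mathbb E^{h_t}_{s_t}e_t(\tilde s_j)\le\mathbb E\sum_{t<T}e_t(s_t)+2j(1+\mathbb EX).$$
By Lemma 3 and $P(\mathcal E^c)\le1/T$, the first term on the right is at most $C\ell^2(\delta T+M\,\mathbb EN_T)+2$. Insert this in Lemma 4 and use
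$$\sum_j(j+1)\gamma^j=(1-\gamma)^{-2},\qquad\sum_jj(j+1)\gamma^j\le2(1-\gamma)^{-3}.$$
The result follows from $J\le C\ell$ and $1/\delta\le M\le2m_0/\delta^2$. ∎

Suppose $\mathcal S\subset\mathbb R^n$ is bounded and $d$ is a multiple of $\|s-s'\|^\alpha$. Then $N_T=O(\delta^{-n/\alpha})$, and balancing (9) gives the rate
$$\tilde O\big((p/T)^{1/(n/\alpha+3)}\big).\tag{10}$$
Only visited states are counted. If the trajectory stays on a set of lower box dimension, that dimension can replace $n$.

Almost sure convergence follows as well. Run the algorithm on consecutive periods of length $2^j$, clearing the dictionary between periods but leaving the system where it is. The bounds (10) are summable in $j$, so $T^{-1}\sum_{t<T}\Delta_{s_t}(h_t)\to0$ with probability one.

## VI. Optimality of the Rate

For the lower bound, a *learner* is any randomized rule that announces a policy $h_t$ from the past, observes $s_t$, and selects an action. It need not follow the policy it announces, and its computation is unrestricted.

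**Theorem 3.** Let $p\ge8$ and $0<\delta\le1/2$. Suppose $\mathcal S$ contains points $z_1,\dots,z_N$ at mutual distance at least $\delta$, with $\log N\le\delta^{-2}$, and put $T_*=N\delta^{-3}$. Fix any kernel with $\kappa(s,s)=I$. For every learner and every $T\le T_*$, there is an MDP satisfying Assumption 1 on which
$$\mathbb E\,\frac1T\sum_{t<T}\|\nabla_hU_{s_t}(h_t)\|_{\mathcal H}\ge\frac{c\,(1-\gamma)\,\delta}{T_*^{120/p}\log^{5/2}T_*}.\tag{11}$$
In this MDP the states are independent and uniform on $\{z_1,\dots,z_N\}$.

On a cube we can take $N\asymp\delta^{-n/\alpha}$ and $T_*\asymp T$. For $p\ge\log T$, the dependence on $T$ in (11) then matches (10) up to logarithms. The case $N=1$ gives an $\tilde\Omega(\varepsilon^{-3})$ bound for Gaussian policies even with restarts.

The reward is a staircase of about $1/\delta$ plateaus shared by all states. The location of each plateau is a random *ticket*. On a plateau, a faint slope leads to a *key* that belongs to the current state alone, and only near that key does the slope reveal the next ticket. Finding a key takes about $\delta^{-2}$ visits to one state, so each plateau takes about $N\delta^{-2}$ steps.

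### A. The hard instances

Here and in Appendices B and C, $|\cdot|$ is the $\ell_1$ norm, which also defines balls and distances in the action coordinates. Set
$$K=\lceil1/\delta\rceil,\qquad q=\min\{\lfloor(p-2)/6\rfloor,\lceil\log T_*\rceil\},\qquad\bar q=3q+1,$$
$$R=200(20T_*)^{3/q},\qquad Z=20R,\qquad A=5Z,\qquad W=20A(K+1).$$
Write $x=(\zeta,x^0,x^1,x^2)\in\mathbb R\times(\mathbb R^q)^3$, with $x_\perp=(x^0,x^1,x^2)$ and $x^{[j]}=x^{j\bmod2}$.

Draw tickets $\mu_1,\dots,\mu_{K+1}$ and keys $k_{j,i}$, for $0\le j\le K$ and $1\le i\le N$, independently and uniformly from the ball of radius $R$ in $\mathbb R^q$. Put $\mu_{-1}=\mu_0=0$. Let $O_j$ be the point with $\zeta=jZ$, $x^{[j]}=\mu_j$, $x^{[j-1]}=\mu_{j-1}$ and $x^2=0$. Define
$$P_{j,i}=O_{j+1}+(Z/2,0,0,k_{j,i}),$$
$$\mathcal C_j=\big\{x:\ |x^{[j]}-\mu_j|\le60,\ \ \zeta\le(j+1.6)Z,\ \ |x_\perp-O_{j,\perp}|\le(\zeta-jZ)/2\big\}.$$
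Let $\rho_j(x)$ be the distance from $x$ to the convex set $\mathcal C_j$. For state $z_i$ and $0\le j\le K$, put
$$\psi_{j,i}(x)=\max\{|x^2-k_{j,i}|-1,\ |x-P_{j,i}|/A\},$$
$$g_j(x)=12A(j+1)-A\rho_j(x)-W(\rho_j(x)-10)_+-\psi_{j,i}(x).$$
Also put $g_{-1}(x)=-|x|$. All these pieces are concave. Let $G_i=\max_{-1\le j\le K}g_j$ and $\Phi_i(x)=G_i(x)+|x|$.

The reward must be bounded without becoming flat far from the origin, so we repeat this function over a lattice. For $a\in\mathbb R^{2\bar q}$, let $b$ be a nearest point of $10W\mathbb Z^{2\bar q}$. Put $\sigma_l=1$ if $b_l/(10W)$ is odd, and $\sigma_l=-1$ otherwise. By a fixed rule, select $\bar q$ coordinates with a common sign $\sigma$. Let $x=x(a)$ collect those coordinates of $a-b$, and let $x'$ collect the others. Define
$$F_i(a)=\sum_l\operatorname{dist}(a_l,20W\mathbb Z)+\sigma\Big(\Phi_i(x)-\tfrac12(|x'|-10)_+\Big)_+.\tag{12}$$

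Action coordinates beyond the first $2\bar q$ are ignored. The reward at $(z_i,a)$ is $1-\gamma$ times a Bernoulli variable with mean
$$\tfrac12+\lambda F_i(a/\varsigma),\qquad\text{where }\lambda=\frac1{100\bar qW},\quad\varsigma=3\bar q\sqrt{\log(32\bar qWA^2)}.\tag{13}$$
We say that a vector $a$ *hits* $\mu_j$ if $x=x(a/\varsigma)$ satisfies $|x^{[j]}-\mu_j|\le100$. It hits $k_{j,i}$ if $|x^2-k_{j,i}|\le100$.

**Lemma 5.** The means (13) lie in $[1/4,3/4]$, and for a given action they differ between states by at most $1/(2000K)$. If $h(z_i)$ does not hit $\mu_K$, then
$$\|D_h(z_i)\|\ge\frac{(1-\gamma)\lambda}{2\varsigma A^2}.$$

*Proof.* See Appendix B. ∎

**Lemma 6.** With probability at least $2/3$, none of the vectors $h_t(s_t)$, $t<T$, hits $\mu_K$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* By Lemma 5, the mean reward is 1-Lipschitz on $\{z_1,\dots,z_N\}$. Extend it to $\mathcal S$ as $\min_i\{r(z_i,a)+d(s,z_i)\}$, capped at $1-\gamma$. The transition law is constant, so Assumption 1 holds.

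Our choices give $\bar q\le C\log T_*$, $A^3\le CT_*^{120/p}$ and $\varsigma\le C\bar q\sqrt{\log T_*}$. Lemmas 5 and 6 therefore bound $\mathbb E\|D_{h_t}(s_t)\|$ below by the right side of (11).

To pass to the RKHS norm, let $\nu$ be uniform on the $z_i$. By (2),
$$\kappa(\cdot,s)D_h(s)=\nabla_hU_s(h)-\gamma\,\mathbb E_{s'\sim\nu}\nabla_hU_{s'}(h).$$
The left side has norm $\|D_h(s)\|$. Hence $\mathbb E_\nu\|D_h(s)\|\le2\,\mathbb E_\nu\|\nabla_hU_s(h)\|_{\mathcal H}$. Since $s_t$ is independent of $h_t$ and of the tickets and keys, (11) holds on average over the tickets and keys. It therefore holds for some fixed choice of them. ∎

### B. The value of restarts

These instances are hard because the learner cannot concentrate its samples on one state. The next result makes this precise.

**Proposition 1.** Let $\mathcal S=[0,1]^n$, $n\ge1$, with the Euclidean metric. Suppose Assumption 1 holds and the transitions do not depend on the action. Then $\tilde O(p\delta^{-(n+2)})$ samples at chosen states suffice to find, with probability at least $1-\delta$, a policy with $\|D_h(s)\|\le10\delta$ for all $s$.

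*Proof.* Here $D_h(s)=\nabla f_0(s,h(s))$. Order a grid of $N=O(\delta^{-n})$ points so that consecutive points are within $\delta$ of each other, and every state is within $\delta$ of the grid.

At each point, start from the mean found at the previous point. Repeat stages of order $J$, with critic zero, until Algorithm 1 returns $\theta\le8\delta$. If the stages are accurate, (4) gives a final gradient of norm at most $9\delta$ there, and at most $10\delta$ at the states assigned to that point.

No stage decreases $f_0$, each nonfinal stage increases it by at least $2\delta/\ell^2$, and each move loses at most $\delta$. Since $f_0\in[0,1]$, there are at most $N+\ell^2(1+N\delta)/(2\delta)$ stages, each with $m_0/\delta^2$ samples. Apply Lemma 1 with $T$ equal to this number of stages, rounded up. ∎

## VII. Conclusion

For Gaussian policies under Assumption 1, with $d$ a multiple of the Euclidean metric and $p\ge\log T$, the minimax rate for stationarity on one trajectory is $T^{-1/(n+3)}$, up to logarithms and factors in $p$ and $1-\gamma$. It is attained without ergodicity and cannot be improved when the states are independent. The guarantee concerns first-order stationarity, requires a known metric, and uses piecewise constant policies. We have not determined the optimal dependence on $p$ and $1-\gamma$, or the exact exponent for small fixed $p$.

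## Appendix

### A. Proof of Lemma 1

Condition on the past and on $s_t$. Without truncation, the summands of $\hat f(x)$ and $\hat g(x)$ have means $f_{v_t}(s_t,u+x)$ and $\nabla f_{v_t}(s_t,u+x)$. Replacing $s_t$ by $z$ changes each by at most $\delta/2$.

Truncation acts only when $\langle\xi_t,x\rangle>1$, which has probability at most $e^{-\ell^2/18}$. By Cauchy–Schwarz, applied in each unit direction for $\hat g$, it changes the means by at most $Ce^{-\ell^2/36}\le\delta/8$.

It remains to bound the centered averages by $\frac382^{-k}$. Pad an unfinished stage with fresh Gaussian vectors and $Y_t=0$. For fixed $x$ and a unit vector $\omega$, the summands of $\hat f$ and $\langle\omega,\hat g\rangle$ are bounded in absolute value by $C(1+|\langle\omega,\xi_t\rangle|)$. After centering they are conditionally sub-Gaussian martingale differences. Each average thus exceeds $2^{-k}/16$ in absolute value with probability at most $2e^{-cm_0}$.

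The summands are $C(1+\|\xi_t\|^2)$-Lipschitz in $x$. Except with probability $e^{-cm_0}$, the average of $\|\xi_t\|^2$ is at most $2p$, and then the centered averages are $Cp$-Lipschitz. Take a net of mesh $c\delta/p$ for $x$ and a net of mesh $1/2$ for $\omega$. The union bound gives failure probability at most $(Cp/\delta)^pe^{-cm_0}\le T^{-2}$. ∎

### B. Proof of Lemma 5

Since $Z=20R$ and $R\ge200$, the definitions give the following facts.

- $\mathcal C_j$ contains $O_j$ and the ball of radius 60 about $O_{j+1}$.
- The unit ball about $P_{j,i}$ lies in $\mathcal C_j\cap\mathcal C_{j+1}$.
- Every point of $\mathcal C_j$ is within $2.4Z$ of $O_j$. So a point with $\rho_j\le13$ is within $A$ of all of $\mathcal C_j$, and has $0\le\psi_{j,i}\le A$.
- Sets whose indices differ by at least two are at least $0.4Z$ apart.

Using also $|x|\le(K+3)Z+\rho_j(x)$, we obtain
$$\rho_j(x)\le10\ \Rightarrow\ g_j(x)>12Aj\ge g_l(x)\ \text{ for all }l<j,\tag{14}$$
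$$\rho_j(x)\ge11\ \Rightarrow\ g_j(x)<g_{-1}(x).\tag{15}$$
It follows that $0\le\Phi_i\le W$, that $\Phi_i(x)=0$ for $|x|\ge W$, and that $|\Phi_i-\Phi_{i'}|\le A$.

The second term of (12) therefore vanishes unless every coordinate of $a-b$ is below $3W$ in absolute value. Thus $F_i$ is continuous and $2W$-Lipschitz, and (12) holds with the same $b$ on the unit ball about $a$. Its range lies in $[-W,21\bar qW]$. Since $\lambda A\le1/(2000K)$, this proves the claims about the means.

*Step 1: an ascent direction for $G_i$.* Suppose $|x^{[K]}-\mu_K|>100$. Let $\mathcal B$ be the unit ball about $x$, and let $I$ be the set of pieces that attain the maximum somewhere in $\mathcal B$. We find $\omega\ne0$ with
$$g_l(y+\omega)-g_l(y)\ge|\omega|/A^2\qquad\text{for all }y\in\mathcal B,\ l\in I.\tag{16}$$
By concavity, this implies $\partial_\omega G_i\ge|\omega|/A^2$ almost everywhere in $\mathcal B$.

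By (15), every nonnegative $l\in I$ has $\rho_l(x)<12$. So $K\notin I$, and $I$ has at most two nonnegative indices, which are consecutive. By (14), if $l\in I$ and $j>l$, then $\rho_j>8$ throughout $\mathcal B$.

Suppose $-1\notin I$. Take $j=\min I$ and $\omega=P_{j,i}-x$, so that $|\omega|\le A$ and $y+\omega\in\mathcal C_j\cap\mathcal C_{j+1}$. Since $\rho_{j+1}(y)>8$, we have $\psi_{j,i}(y)\ge8/A$, while $\psi_{j,i}(y+\omega)\le1/A$. Thus $g_j$ gains at least $7/A$. Also $g_{j+1}$ gains at least $8A-A$. This gives (16).

Suppose $-1\in I$. Take $j=\max(I\cup\{0\})$ and $\omega=O_j-x$. For nonnegative $l\in I$ we have $|\omega|\le A$, and $\rho_l$ falls from above 8 to at most 1. So $g_l$ gains at least $6A$.

The piece $g_{-1}$ gains at least $|x|-|O_j|-2$. If $j=0$, then $|x|>8$ and this is at least $|\omega|/2$. If $j\ge1$, then $|x-O_j|>60$, because $x\notin\mathcal C_{j-1}$. A nearest point $\tilde x\in\mathcal C_j$ to $x$ then has $|\tilde x-O_j|>48$. The cone constraint in $\mathcal C_j$ gives
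$$|\tilde x|-|O_j|\ge|\tilde x-O_j|/3>16.$$
The gain is therefore at least $16-12-2=2$, and (16) holds.

*Step 2: an ascent direction for $F_i$.* Let $x=x(a)$ be as in Step 1. If $|x'|\le9$, then on the unit ball about $a$ the function $F_i$ equals $\sigma G_i(x)$ plus a function of $x'$. The direction $\sigma\omega$ in the $x$ coordinates has derivative at least $|\omega|/A^2$.

If $|x'|>9$, take $\omega=(-\sigma_lx'_l)_l$ in the $x'$ coordinates. At a displacement $\eta$ with $|\eta|\le1$, the first term of (12) has derivative
$$\sum_l\operatorname{sign}(x_l'+\eta_l)\,x_l'\ge|\omega|-2.$$
The second term has derivative at least $-|\omega|/2$, so the total is at least $|\omega|/4$.

*Step 3: smoothing.* Suppose $u=h(z_i)$ does not hit $\mu_K$, and let $\omega$ be the direction from Step 2 at $u/\varsigma$. On the $2\bar q$ relevant coordinates,
$$P(|\xi|>\varsigma)\le4\bar q\,e^{-\varsigma^2/(8\bar q^2)}\le\frac1{8WA^2}.$$
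Hence
$$\partial_\omega\,\mathbb EF_i\Big(\frac{u+\xi}\varsigma\Big)\ge\frac{|\omega|}\varsigma\Big(\frac3{4A^2}-\frac{2W}{8WA^2}\Big)\ge\frac{\|\omega\|}{2\varsigma A^2}.$$
The transitions do not depend on the action, so $D_h(z_i)$ is $(1-\gamma)\lambda$ times the gradient of this smoothed function. ∎

### C. Proof of Lemma 6

By comparing volumes, a vector independent of a given ticket or key hits it with probability at most
$$\pi_0=(100/R)^q\le(20T_*)^{-3}.$$
Let $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first time at which $a_t$ or $h_t(s_t)$ hits one of $\mu_j,\dots,\mu_K$. Put $n_0=4NK^2$ and $n_1=100K^2$. We show that, for $0\le j<K$,
$$P\big(\tau_{j+1}<\min\{T,\tau_j+n_0\}\big)\le1/4.\tag{17}$$

Define a modified environment, with law $P'$, by deleting the pieces above $j$ and replacing each $\psi_{j,i}$ by $(|x^2-k_{j,i}|-1)_+$. A run under $P'$ is independent of $\mu_{j+1},\dots,\mu_K$.

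By (15), a deleted piece matters only if its ticket is hit. Piece $j$ matters only where $\rho_j<11$, which cannot occur before $\tau_j$. There $|x-P_{j,i}|/A\le1$, so the replacement has no effect unless $|x^2-k_{j,i}|<2$. The original and modified runs can thus be coupled up to and including the first choice at which one of the following occurs:

1. One of $\mu_{j+1},\dots,\mu_K$ is hit.
2. At a time $t\ge\tau_j$ with $s_t=z_i$, the action hits $k_{j,i}$.

It suffices to bound the $P'$-probability that this happens before $\min\{T,\tau_j+n_0\}$. The first event contributes at most $2TK\pi_0$.

For the second event, the states after $\tau_j$ are independent and uniform. The probability that some state has more than $n_1$ visits in $[\tau_j,\tau_j+n_0)$ is therefore at most $N(4e/100)^{n_1}\le e^{-199}$.

Let $E_i$ be the event that, before time $T$, one of the first $n_1$ visits to $z_i$ from $\tau_j$ on hits $k_{j,i}$. Let $P''$ be the further modification in which $\psi_{j,i}$ is zero for this one state. Its run is independent of $k_{j,i}$, so $P''(E_i)\le T\pi_0$.

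Stop at the $n_1$-th such visit, or at time $T$ if that is earlier. Given all tickets and keys, $P'$ and $P''$ differ in at most $n_1$ Bernoulli draws. Their means lie in $[1/4,3/4]$ and differ by at most $1/(2000K)$. The second moment of the likelihood ratio is thus at most
$$\big(1+6(2000K)^{-2}\big)^{n_1}\le2.$$
Cauchy–Schwarz gives $P'(E_i)\le\sqrt{2T\pi_0}$. Since $N,K,T\le T_*$,
$$2TK\pi_0+e^{-199}+N\sqrt{2T\pi_0}<1/4,$$
which proves (17).

Finally, $T\le Kn_0/4$. If $\tau_K<T$, then at least $3K/4$ of the events in (17) occur. Their expected number is at most $K/4$, so Markov's inequality gives $P(\tau_K<T)\le1/3$. ∎
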